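\documentclass[12pt,a4paper]{article}

\title{Knock-Out Options and Convex Hedging\\ in Incomplete Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amssymb}
\usepackage{amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ps}{\mathcal{P}_\sigma}

\begin{document}
\maketitle

\begin{abstract}
A seller who cannot afford to superhedge a claim $H$ minimizes a convex risk of the shortfall by superhedging a modified claim $\varphi H$, where $\varphi$ is a randomized test. In an incomplete market, $\varphi$ need not be an indicator. We show that the problem nevertheless reduces exactly to non-randomized problems if prices are continuous, wealth is nonnegative and $H\geq0$ is integrable with finite superhedging price. The filtration is arbitrary. The minimal expected shortfall with capital $x$ is $\int_x^\infty k(s)\,ds$. Here $k(s)$ is the minimum, over all knock-out options $HI_A$ that can be superhedged with capital $s$, of the largest expected payoff that one unit of capital can earn outside $A$. Switching between the superhedges of these options is optimal in the limit. The formula also yields the minimal risk for every lower semicontinuous convex risk measure on $L^1$.
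\\
In a general semimartingale market, three properties turn out to be equivalent: the formula holds for all claims and beliefs, optimal tests for the expected shortfall can always be chosen increasing in the capital, and the superhedging price has a simple exchange property. We determine all markets with one locally bounded stock, and all compound hypotheses on a finite sample space, that have this property.
\end{abstract}

\section{Introduction}

Superhedging removes all risk from a liability, but in an incomplete market its price is rarely affordable. With less capital, the seller has to accept a shortfall and will try to keep its risk small. \citet{FL99,FL00} reduced this task to a test problem: one superhedges $\varphi H$, where $H$ is the claim and $\varphi$ is a most powerful test against the set of martingale measures. The reduction was carried over to coherent risk measures by \citet{Nakano} and to convex risk measures by \citet{Rudloff}. For the expected shortfall in a complete market, the Neyman-Pearson lemma then solves the problem. One statistic ranks all scenarios, the seller covers them in this order until the capital is used up, and, apart from ties, the hedge replicates a knock-out option $HI_A$.
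\\
The aim in incomplete markets has been to recover this picture. Duality gives $\varphi=1$ where a generalized likelihood ratio is above a threshold and $\varphi=0$ where it is below \citep{Cvitanic,CK,RK}, and \citet{Rudloff} concludes that the optimal modified claim is of knock-out type. But the ratio depends on the capital, it need not come from an equivalent martingale measure (Remark~\ref{rem:dual}), and it does not determine $\varphi$ where it equals the threshold. \citet{LSY} give sufficient conditions for a non-randomized optimal test, such as the absence of ties. Some condition is needed: in a basic model with a non-traded asset, the unique optimal test is fractional on the whole shortfall event (Example~\ref{ex:basis}).

We show that knock-out options solve the problem all the same, in every market with continuous prices. What has to change is the way in which the abandoned event $A^c$ is measured. Its probability under the seller's belief $Q$ is replaced by $\kappa_Q(A^c)$, the largest expected payoff on $A^c$ of a nonnegative portfolio that costs one unit. For every $Q$-integrable claim $H\geq0$ with finite superhedging price, the minimal expected shortfall over nonnegative portfolios with capital $x$ is then
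\[
 \int_x^\infty\min\big\{\kappa_Q(A^c):\ HI_A\text{ can be superhedged with capital }s\big\}\,ds .
\]
This value is approached, with an explicit error bound, by superhedging the minimizing option and moving to a more expensive one whenever the two portfolios meet (Theorem~\ref{th:dec}). The fractional values of the optimal test are produced by these superhedges. As in the complete case, one randomized statistic gives an optimal test for every capital (Theorem~\ref{th:unif}). For lower semicontinuous convex risk measures on $L^1$ we obtain the minimal risk and, under the continuity assumption of \citet{Rudloff}, a necessary and sufficient optimality condition in terms of knock-out options (Theorem~\ref{th:main}).
\\
We also find the exact range of this theory. For an arbitrary dominated compound hypothesis, the formula holds for all claims and beliefs if and only if an exchange property is satisfied (Theorem~\ref{th:equiv}). In a semimartingale market, this property is already necessary for optimal tests to be nested for all claims and beliefs (Theorem~\ref{th:nested}). We characterize it for one locally bounded stock (Theorem~\ref{th:one}) and for all hypotheses on a finite set (Theorem~\ref{th:finite}). Finally, if prices are continuous and $Q$ is an equivalent martingale measure, one mixture of models is least favourable for all capitals, and $H$ can be replicated once the model is revealed (Theorem~\ref{th:prior}).

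Several ideas have predecessors. \citet{HS} obtained a statistic that is optimal at all levels for hypotheses given by $2$-alternating capacities, with a converse on finite sets. Superhedging on a prescribed event is the method of prediction sets of \citet{Myk00,Myk03}; see also \citet{BKN}. Our formula says how the event should be chosen. Monotonicity of optimal wealth in the capital is known for smooth utilities and continuous filtrations under regularity assumptions \citep[Proposition~1]{MT}, and pasting two portfolios when they meet is a standard device. Our exchange property is a weak form of the splitting property of \citet{Cartwright}. Finite relatives of our results are the conjugate partitions of \citet{Greene} and the greedy flows in series-parallel networks of \citet{BBT}. The combinatorial step in Theorem~\ref{th:finite} is of the kind used by \citet{Gurvich} and \citet{HL}. Theorem~\ref{th:prior} is a dynamic counterpart of a representation in quantile regression, which \citet[Proposition~4.5]{CCG} derive from the assumption that regression quantiles do not cross.

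The paper proceeds as follows. Section~\ref{sec2} sets up the problem. Section~\ref{sec3} decomposes it into static problems over events and a representation problem. Section~\ref{sec4} studies the static problem for a general compound hypothesis and ends with convex risk measures. Section~\ref{sec5} characterizes the exchange property. Section~\ref{sec6} constructs the least favourable mixture and solves two examples.

\section{Formulation of the Problem}\label{sec2}

Let $(\Omega,\F,P)$ carry a filtration $(\F_t)_{t\in[0,T]}$ with the usual conditions, where $\F_0$ is trivial and $\F_T=\F$. We write $L^0_+$ for the finite nonnegative random variables, $I_A$ for the indicator of $A$, and $Z_Q=dQ/dP$. Relations between random variables hold almost surely. Discounted prices form an $\R^d$-valued semimartingale $S$, and the set $\Ps$ of equivalent sigma-martingale measures is assumed to be nonempty. Let $\V(x)$ be the set of nonnegative value processes $V=x+\int\vartheta\,dS$, and let
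\begin{equation}\label{pi}
 \pi(f)=\sup_{P^*\in\Ps}E^{P^*}[f],\qquad f\in L^0_+ .
\end{equation}
We use the following facts \citep[Section~14.5]{DS}.
\begin{itemize}
\item[(F1)] Every $V\in\V(x)$ is a supermartingale under every $P^*\in\Ps$. Hence bounded stochastic integrals of $S$ are $P^*$-martingales.
\item[(F2)] $\pi(f)\leq x$ if and only if $f\leq V_T$ for some $V\in\V(x)$.
\item[(F3)] Every element of $\{V_T:V\in\V(x)\}$ is dominated by a maximal one. Moreover, $V_T$ is maximal if and only if $V$ is a martingale under some $P^*\in\Ps$.
\end{itemize}
A claim is a variable $H\in L^0_+$ with $U_0:=\pi(H)<\infty$. We call $(H,Q)$ a \emph{pair} if $H$ is a claim and $Q\ll P$ is a probability measure with $E^Q[H]<\infty$. Its minimal expected shortfall is
\[
 r_Q(x)=\inf_{V\in\V(x)}E^Q[(H-V_T)^+].
\]
More generally, let $H\in L^1$ and let $\rho:L^1\to\R\cup\{+\infty\}$ be a lower semicontinuous convex risk measure with $\rho(0)=0$. Then
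\begin{equation}\label{rho}
 \rho(X)=\sup_{Q\in\mathcal Q}\{E^Q[-X]-\alpha(Q)\},
\end{equation}
where $\mathcal Q$ consists of the probability measures with bounded density and $\alpha$ is the minimal penalty function, which is convex. The convex hedging problem with capital $0<x<U_0$ is
\begin{equation}\label{dyn}
 \min_{V\in\V(x)}\rho\big(-(H-V_T)^+\big)=\min\{\rho(f-H):\ 0\leq f\leq H,\ \pi(f)\leq x\}.
\end{equation}
The two sides agree by (F2): take $f=V_T\wedge H$ in one direction and superhedge $f$ in the other. We work with the modified claim $f=\varphi H$ rather than with the test $\varphi$.

\begin{remark}\label{rem:dual}
Theorems~4.8 and~4.9 of \citet{Rudloff} describe an optimal $f$ by a finite measure $\lambda$ on $\Ps$, with $E^{P^*}[f]=x$ for $\lambda$-almost all $P^*$. Such a measure need not exist, and we do not use these two theorems. Let $\rho(X)=E[-X]$, let $H$ be bounded and let $\inf_{P^*}E^{P^*}[H]<x<U_0$. The description with $\lambda=0$ gives $f=H$, which is too expensive. Otherwise $E^{P^*}[f]=x$ for some $P^*\in\Ps$. A superhedge $V\in\V(x)$ of $f$ is then a $P^*$-martingale with $V_T=f$, and so it is bounded. By (F1), $x\leq\inf_{P^*}E^{P^*}[H]$, a contradiction.
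\end{remark}

\section{Decomposition of the Dynamic Problem}\label{sec3}

Fix a pair $(H,Q)$. For an event $B$ put
\[
 \kappa_Q(B)=\sup_{V\in\V(1)}E^Q[V_TI_B]\in[0,\infty].
\]
If $S$ is constant, this is $Q(B)$. In a complete market it is the essential supremum of $dQ/dP^*$ on $B$. For continuous $S$, we split the dynamic problem into two parts.
\begin{itemize}
\item[1.] Knock-out problem: for each level $s>0$, find an event $A$ that attains
\begin{equation}\label{ko}
 k_Q(s)=\inf\{\kappa_Q(A^c):\ A\in\F,\ \pi(HI_A)\leq s\}.
\end{equation}
\item[2.] Representation problem: choose levels $x=s_0<\dots<s_n=U_0$, solutions $A_i$ of (\ref{ko}) at $s_i$ with $A_n=\Omega$, and any superhedges $V^i\in\V(s_i)$ of $HI_{A_i}$. Put $W^n=V^n$. For $i=n-1,\dots,0$, let $W^i$ follow $V^i$ until it first meets $W^{i+1}$, and follow $W^{i+1}$ afterwards. Use the strategy $W^0\in\V(x)$.
\end{itemize}
Neither part involves a randomized test.

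\begin{theorem}\label{th:dec}
Let $S$ be continuous, let $(H,Q)$ be a pair and let $0<x<U_0$. Problem (\ref{ko}) has a solution and a finite value for every $s>0$, and
\begin{equation}\label{formula}
 r_Q(x)=\int_x^{U_0}k_Q(s)\,ds .
\end{equation}
With $\delta=\max_i(s_{i+1}-s_i)$, the switching strategy satisfies
\begin{equation}\label{error}
 E^Q[(H-W^0_T)^+]\leq r_Q(x)+\delta\,k_Q(x).
\end{equation}
\end{theorem}

\begin{proof}
Carry out the construction with arbitrary events satisfying $\pi(HI_{A_i})\leq s_i$ and $A_n=\Omega$. Value processes are continuous, so $W^i$ cannot pass $W^{i+1}$ without meeting it. Hence $W^{i+1}-W^i\in\V(s_{i+1}-s_i)$. Let $L_i=(H-W^i_T)^+$, so that $L_n=0$. On $A_i$, either the two processes have met and $L_i=L_{i+1}$, or $W^i_T=V^i_T\geq H$ and $L_i=0$. Thus
\[
 L_i-L_{i+1}\leq(W^{i+1}_T-W^i_T)I_{A_i^c},
\]
and summation gives
\begin{equation}\label{sum}
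 r_Q(x)\leq E^Q[L_0]\leq\sum_{i<n}(s_{i+1}-s_i)\,\kappa_Q(A_i^c).
\end{equation}
Lemma~\ref{lem:dual} below holds in every market. It shows that $r_Q$ is convex and continuous, and that for each $s>0$ some event $A$ with $\pi(HI_A)\leq s$ has $\kappa_Q(A^c)\leq-r_Q'(s)$, where $r_Q'$ is the right derivative. So $k_Q\leq-r_Q'<\infty$. As $r_Q(U_0)=0$, we get ``$\geq$'' in (\ref{formula}). Since $k_Q$ is nonincreasing, minimizing over the events in (\ref{sum}) and refining the grid gives ``$\leq$''.

It follows that $k_Q=-r_Q'$ almost everywhere. Then $k_Q(s)\geq k_Q(s+)=-r_Q'(s)$ for all $s>0$, so the above event $A$ solves (\ref{ko}). For optimal events, the sum in (\ref{sum}) exceeds the integral by at most $\delta\sum_i(k_Q(s_i)-k_Q(s_{i+1}))\leq\delta k_Q(x)$.
\end{proof}

\begin{remark}
By (\ref{error}), every cluster point of $W^0_T\wedge H$ as $\delta\to0$, in the topology introduced below, is an optimal modified claim. The construction thus supplies the values of an optimal test also where the likelihood ratio is tied.
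\end{remark}

\section{The Static Optimization Problem}\label{sec4}

\subsection{The Primal Problem and the Plan of its Solution}

No filtration is needed for the static problem. We therefore replace $\Ps$ in (\ref{pi}) by any \emph{compound hypothesis} $\mathcal P$, by which we mean a set of probability measures $P^*\ll P$ containing some $P_0\sim P$. Define
\[
 \pi^*(z)=\sup\{E[zf]:\ f\in L^0_+,\ \pi(f)\leq1\},\qquad z\in L^0_+ .
\]
Both $\pi$ and $\pi^*$ are monotone and sublinear, and vanish only at zero. We have $E[zf]\leq\pi(f)\pi^*(z)$. Since $\pi^*(Z_{P^*})\leq1$ for $P^*\in\mathcal P$, we also have $\pi(f)=\sup\{E[zf]:\pi^*(z)\leq1\}$.

For $g\in L^0_+$, we give $[0,g]=\{f:0\leq f\leq g\}$ the weak* topology of the tests $f/g$ on $\{g>0\}$. It is compact. For $z\in L^0_+$, the map $f\mapsto E[zf]$ is lower semicontinuous on it, and continuous if $E[zg]<\infty$. So $\pi$ and $\pi^*$ are lower semicontinuous.

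Fix a pair and write $G=Z_Q$ and $m=E[GH]$. The primal and dual problems are, for $x,y\geq0$,
\begin{align}
 u(x)&=\max\{E[Gf]:\ f\in[0,H],\ \pi(f)\leq x\},\label{primal}\\
 v(y)&=\max\{E[Hz]:\ z\in[0,G],\ \pi^*(z)\leq y\}.\label{dual}
\end{align}
We call their solutions \emph{optimal at $x$} and \emph{optimal at $y$}. In a market, (F2) gives $r_Q=m-u$ and $\kappa_Q(B)=\pi^*(GI_B)$. For a general hypothesis we take these as definitions. The lemmas on $u$ and $v$ use only $m<\infty$ and the properties of $\pi,\pi^*$ just listed, and not the finiteness of $\pi(H)$. They therefore remain true when $(\pi,H,u)$ and $(\pi^*,G,v)$ are interchanged.

We proceed in four steps.
\begin{itemize}
\item[(i)] Prove strong duality and compare $k_Q$ with $u'$ (Lemma~\ref{lem:dual}).
\item[(ii)] Introduce the exchange property, verify it for continuous prices, and pass it on to $\pi^*$ (Lemmas~\ref{lem:stop} and~\ref{lem:self}).
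\item[(iii)] Show that it is equivalent to (\ref{formula}), and construct one statistic for all capitals (Theorems~\ref{th:equiv} and~\ref{th:unif}).
\item[(iv)] Apply this to convex risk measures (Theorem~\ref{th:main}).
\end{itemize}
We use the minimax theorem of \citet{Fan}: minimum and supremum may be exchanged for a real function that is convex and lower semicontinuous on a compact convex set in one variable, and concave on a convex set in the other. We also need the following form of separation.

\begin{lemma}\label{lem:sep}
Let $\Gamma\subseteq[0,g]$ be nonempty, convex and compact. If no element of $\Gamma$ dominates $f\in[0,g]$, there is a bounded $z>0$ with $E[zg]<\infty$ and $E[zf]>\max_{f'\in\Gamma}E[zf']$.
\end{lemma}

\begin{proof}
The elements of $[0,g]$ dominated by some element of $\Gamma$ form a convex, compact and solid set. Separate $f$ strictly from it by some $z$ with $E[|z|g]<\infty$. By solidity, $z^+$ separates as well. So does $z^+\wedge n+\varepsilon/(1+g)$ for large $n$ and small $\varepsilon>0$.
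\end{proof}

\subsection{The Dual Problem}

We write $u',v'$ for right derivatives and $\partial$ for the superdifferential. Parts (a) and (b) below are the usual duality of test theory \citep[cf.][]{CK}, put in a symmetric form.

\begin{lemma}\label{lem:dual}
The following statements hold for every compound hypothesis.
\begin{itemize}
\item[(a)] $m-v(y)=\sup_{x\geq0}\{u(x)-xy\}$. The functions $u$ and $v$ are concave and continuous, and increase from $0$ to $m$.
\item[(b)] For $x,y\geq0$, the conditions $y\in\partial u(x)$ and $x\in\partial v(y)$ are equivalent. If they hold and $f,z$ are optimal at $x,y$, then
\begin{equation}\label{slack}
 (G-z)(H-f)=0,\qquad E[fz]=xy .
\end{equation}
\item[(c)] If $f$ is optimal at $x>0$, then $A=\{f=H\}$ satisfies $\pi(HI_A)\leq x$ and $\kappa_Q(A^c)\leq u'(x)$. Moreover, $k_Q(x)\leq u'(x)\leq2k_Q(x/2)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\mathcal K$ be the cone of all $f\in L^0_+$ with $\pi(f)+E[Gf]<\infty$. Every $f$ with $\pi(f)<\infty$ is an increasing limit of elements of $\mathcal K$. So $\sup_{f\in\mathcal K}\{E[zf]-y\pi(f)\}$ is zero if $\pi^*(z)\leq y$, and infinite otherwise. The minimax theorem gives
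\begin{align*}
 m-v(y)&=\min_{z\in[0,G]}\sup_{f\in\mathcal K}\{E[(G-z)H+zf]-y\pi(f)\}\\
 &=\sup_{f\in\mathcal K}\{E[G(f\wedge H)]-y\pi(f)\}=\sup_{x\geq0}\{u(x)-xy\}.
\end{align*}
Thus the nondecreasing function $v$ is concave and upper semicontinuous, hence continuous. As $v(0)=0$, we have $\sup u=m$. The rest follows by symmetry.

(b) By (a) and its mirror image, both conditions mean $u(x)+v(y)=m+xy$. On the other hand,
\[
 u(x)+v(y)=m+E[fz]-E[(G-z)(H-f)],\qquad E[fz]\leq xy .
\]

(c) Let $y=u'(x)$ and let $z$ be optimal at $y$. We have $HI_A\leq f$, and $GI_{A^c}\leq z$ by (\ref{slack}). This proves all but the last inequality. If $\pi(HI_B)\leq x/2$, then $xy=E[fzI_B]+E[fzI_{B^c}]\leq xy/2+x\kappa_Q(B^c)$, so that $y\leq2\kappa_Q(B^c)$.
\end{proof}

By (b), the two problems determine the same open region of area $m$,
\begin{equation}\label{Delta}
 \Delta=\{(x,y)\in(0,\infty)^2:\ y<u'(x)\}=\{(x,y)\in(0,\infty)^2:\ x<v'(y)\}.
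\end{equation}

\subsection{The Exchange Property}

\begin{definition}[exchange property]
The functional $\pi$, or the hypothesis $\mathcal P$, has the exchange property if the following holds. Whenever $f\leq g$ in $L^0_+$ and $a,b\geq0$ satisfy $\pi(f)\leq a$ and $\pi(g)\leq a+b$, there is an $f'$ with
\begin{equation}\label{E}
 f\leq f'\leq g,\qquad\pi(f')\leq a,\qquad\pi(g-f')\leq b .
\end{equation}
\end{definition}

The cases $a=0$ and $b=0$ are trivial. In a market, the property holds if a stop-loss order can be executed on the difference of two portfolios.

\begin{lemma}\label{lem:stop}
Let $V\in\V(a)$ and $W\in\V(a+b)$ superhedge $f$ and $g$, where $f\leq g$. Suppose that there is a $D\in\V(b)$ with
\begin{equation}\label{SL}
 D\leq W,\qquad D_T\leq(W_T-V_T)^+ .
\end{equation}
Then (\ref{E}) has a solution. If $S$ is continuous, $\Ps$ has the exchange property.
\end{lemma}

\begin{proof}
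Put $f'=g\wedge(W_T-D_T)$. We have $W-D\in\V(a)$, $W_T-D_T\geq V_T\wedge W_T\geq f$ and $g-f'\leq D_T$. For continuous $S$, let $D$ be $W-V$ stopped when it first reaches zero.
\end{proof}

\begin{lemma}\label{lem:self}
If $\pi$ has the exchange property, so has $\pi^*$.
\end{lemma}

\begin{proof}
Let $z\leq w$, $\pi^*(z)\leq a$ and $\pi^*(w)\leq a+b$. We need a $z'$ between $z$ and $w$ such that
\[
 E[z'g+(w-z')f]\leq a\pi(g)+b\pi(f)
\]
for all $f,g\in L^0_+$ with $\pi(f),\pi(g)<\infty$. By the minimax theorem, $z'$ may depend on $f$ and $g$. The minimum of the left side over $z'$ is $E[zg+(w-z)(f\wedge g)]$, so we may assume $f\leq g$. Choose $f'$ between $f$ and $g$ with $\pi(f')\leq\pi(f)$ and $\pi(g-f')\leq\pi(g)-\pi(f)$. Then
\begin{align*}
 E[zg+(w-z)f]&\leq E[z(g-f')]+E[wf']\\
 &\leq a(\pi(g)-\pi(f))+(a+b)\pi(f)=a\pi(g)+b\pi(f).\qedhere
\end{align*}
\end{proof}

We call a family $(f_s)_{s\geq0}$ in $[0,H]$ \emph{layered} if $f_0=0$ and
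\begin{equation}\label{layer}
 f_s\leq f_t,\qquad\pi(f_t-f_s)\leq t-s\qquad\text{for }s\leq t .
\end{equation}
It is \emph{optimal} if each $f_s$ is optimal at $s$. In a market, (\ref{layer}) says that additional capital can be run as a separate nonnegative portfolio while the existing hedge is left alone. We always take versions for which every path $s\mapsto f_s(\omega)$ is nondecreasing and right-continuous. They exist because (\ref{layer}) forces $\pi(f_{s+}-f_s)=0$.

\begin{lemma}\label{lem:layer}
Let $\pi$ have the exchange property and let $f$ be optimal at $x>0$.
\begin{itemize}
\item[(a)] $k_Q(x)=u'(x)$, and $\{f=H\}$ solves (\ref{ko}) at the level $x$.
\item[(b)] There is an optimal layered family with $f_x=f$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\pi(HI_A)\leq x$ and let $g$ be optimal at $x+t$, where $t>0$. Apply (\ref{E}) to $gI_A\leq g$ with $a=x$ and $b=t$. Since $g-f'$ vanishes on $A$,
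\[
 u(x+t)=E[Gf']+E[G(g-f')]\leq u(x)+t\kappa_Q(A^c).
\]
So $u'(x)\leq k_Q(x)$, and Lemma~\ref{lem:dual}(c) gives the rest.

(b) Say that optimal claims at two levels are \emph{linked} if they satisfy (\ref{layer}). Let $e$ and $g$ be optimal at $s<t$. Apply (\ref{E}) to $e\wedge g\leq g$ with $a=s$ and $b=t-s$, and put $h=g-f'$. Then $e+h\leq e\vee g\leq H$, $\pi(e+h)\leq t$ and
\[
 E[Gf']+E[G(e+h)]=u(s)+u(t).
\]
Hence $f'$ is optimal at $s$ and $e+h$ is optimal at $t$. Every optimal claim is therefore linked to one at any given lower or higher level.

Next, let $e$ and $g$ be linked at $s<t$, and let $s<s'<t$. The claim $H-e$ has the value function $u(s+\cdot)-u(s)$. Indeed, ``$\leq$'' follows from subadditivity and ``$\geq$'' from the previous step. So $g-e$ is optimal for $H-e$ at $t-s$, and is linked to some $h'$ that is optimal for $H-e$ at $s'-s$. Then $e+h'$ is optimal at $s'$ and linked to both $e$ and $g$.

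Start with $f_0=0$ and $f_x=f$, extend upwards to $2x,3x,\dots$, and insert midpoints repeatedly. This gives an optimal family satisfying (\ref{layer}) on a dense countable set. Extend it by limits from the right. Property (\ref{layer}) is preserved because $\pi$ is monotone, and optimality because $u$ is continuous.
\end{proof}

\begin{theorem}\label{th:equiv}
For a compound hypothesis, the following are equivalent.
\begin{itemize}
\item[(i)] The exchange property holds.
\item[(ii)] Formula (\ref{formula}) holds for all pairs and all $0<x<U_0$.
\item[(iii)] Every pair has an optimal layered family.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:layer}, (i) implies (ii) and (iii). For the converses, let $a,b>0$ and $\pi(g)\leq a+b$. The set
\[
 \Gamma=\{f'\in[0,g]:\ \pi(f')\leq a,\ \pi(g-f')\leq b\}
\]
is convex and compact, and contains $ag/(a+b)$. By Lemma~\ref{lem:sep}, (i) follows if, for every pair $(g,Q)$ with $G>0$ and its value function $u$,
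\begin{equation}\label{star}
 \max_{f'\in\Gamma}E[Gf']\geq u(a).
\end{equation}
Under (iii) we have $f_{a+b}=g$, because $G>0$. Hence $f_a\in\Gamma$, which gives (\ref{star}).

Now assume (ii). As in the proof of Theorem~\ref{th:dec}, $k_Q=u'$ on $(0,\infty)$ for all pairs. We first solve (\ref{E}) in the special case $f=gI_A$. Consider the convex and solid subset of $L^1_+(P_0)$ given by
\[
 \mathcal K=\{e+h:\ e\in[0,g],\ \pi(e)\leq a,\ h\in L^0_+,\ hI_A=0,\ \pi(h)\leq b\}.
\]
For every $Q$ with bounded density with respect to $P_0$, the pair $(g,Q)$ satisfies
\[
 E^Q[g]=u(a+b)\leq u(a)+bk_Q(a)\leq u(a)+b\kappa_Q(A^c)=\sup_{g'\in\mathcal K}E^Q[g'].
\]
By the Hahn-Banach theorem, $g$ lies in the $L^1(P_0)$-closure of $\mathcal K$. By solidity, there are $e_n+h_n\leq g$ of the above form that converge to $g$. A cluster point $(e,h)$ of $(e_n,h_n)$ in $[0,g]^2$ satisfies the same constraints and $e+h=g$. So $f'=e$ solves (\ref{E}).

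To deduce (\ref{star}), put $s_i=a+ib/n$. By Lemma~\ref{lem:dual}(c), there are events with $\pi(gI_{A_i})\leq s_i$ and $\kappa_Q(A_i^c)\leq u'(s_i)$. Start from $g_n=g$. The special case, applied to $g_{i+1}I_{A_i}\leq g_{i+1}$, gives successively $g_i\in[0,g_{i+1}]$ with
\[
 g_i=g_{i+1}\text{ on }A_i,\qquad\pi(g_i)\leq s_i,\qquad\pi(g_{i+1}-g_i)\leq b/n .
\]
Then $g_0\in\Gamma$ and $E[Gg_0]\geq u(a+b)-\frac bn\sum_{i<n}u'(s_i)$. The right side tends to $u(a)$ as $n\to\infty$.
\end{proof}

Under the exchange property, Lemmas~\ref{lem:self} and~\ref{lem:layer} provide optimal layered families $(f_x)$ for (\ref{primal}) and $(z_y)$ for (\ref{dual}). On $\Omega\times(0,1)^2$, with the product $\bar Q$ of $Q$ and Lebesgue measure, define
\begin{equation}\label{xieta}
 \xi=\inf\{x:f_x(\omega)\geq t_1H(\omega)\},\qquad\eta=\inf\{y:z_y(\omega)\geq t_2G(\omega)\},
\end{equation}
where $t_1,t_2$ are the added coordinates.

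\begin{theorem}\label{th:unif}
Assume the exchange property. For every $x$, the randomized test that rejects on $\{\xi\leq x\}$ is optimal at $x$. Moreover, for all Borel sets $C$,
\[
 E^{\bar Q}\big[HI_{\{(\xi,\eta)\in C\}}\big]=\mathrm{Leb}(C\cap\Delta).
\]
\end{theorem}

\begin{proof}
By right-continuity, $\{\xi\leq x\}=\{t_1H\leq f_x\}$. So the modified claim of this test is $f_x$. Likewise, the measure on the left side gives the mass $E[f_xz_y]$ to $[0,x]\times[0,y]$. Let $(x,y)\in\Delta$ and $x'=v'(y)>x$. By (\ref{slack}),
\[
 x'y=E[f_xz_y]+E[(f_{x'}-f_x)z_y].
\]
The two terms are at most $xy$ and $(x'-x)y$, so $E[f_xz_y]=xy$. Hence the measure agrees with Lebesgue measure on $\Delta$. Its total mass $m$ is the area of $\Delta$, so it has no mass elsewhere.
\end{proof}

For $H=1$, the statistic $\xi$ is a p-value for $\mathcal P$ that is most powerful against $Q$ at all levels at once.

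\subsection{The Saddle Point}

We return to the market and to the convex risk measure (\ref{rho}).

\begin{theorem}\label{th:main}
Let $S$ be continuous or, more generally, let $\Ps$ have the exchange property. Let $H\in L^1$ be a claim and $0<x<U_0$.
\begin{itemize}
\item[(a)] The minimal risk in (\ref{dyn}) equals
\begin{equation}\label{convex}
 \sup_{Q\in\mathcal Q}\Big\{\int_x^{U_0}k_Q(s)\,ds-\alpha(Q)\Big\}.
\end{equation}
\item[(b)] Suppose that $\rho$ is finite and continuous at $e-H$ for some $e\in[0,H]$ with $\pi(e)\leq x$. Then $\widetilde f$ solves the static problem in (\ref{dyn}) if and only if there are a measure $Q$ attaining (\ref{rho}) at $\widetilde f-H$ and a layered family with $f_x=\widetilde f$ such that, for every $s\in[x,U_0]$, the event $\{f_s=H\}$ solves the knock-out problem (\ref{ko}) for $Q$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Apply the minimax theorem to $E^Q[H-f]-\alpha(Q)$, with $f$ in the compact feasible set and $\alpha(Q)<\infty$. The minimal risk is $\sup_Q\{r_Q(x)-\alpha(Q)\}$. Now use Theorem~\ref{th:equiv}.

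(b) Under the continuity assumption, Fenchel duality shows that some $Q$ attains this supremum \citep[Theorem~4.5]{Rudloff}. If $\widetilde f$ is a solution, then equality holds throughout
\[
 \rho(\widetilde f-H)\geq E^Q[H-\widetilde f]-\alpha(Q)\geq r_Q(x)-\alpha(Q).
\]
So $Q$ attains (\ref{rho}) and $\widetilde f$ is optimal in (\ref{primal}). Lemma~\ref{lem:layer} provides the family.

Conversely, let $Q$ and $(f_s)$ be given. Then $\pi(\widetilde f)\leq x$. For $x\leq s<t\leq U_0$, the increment $f_t-f_s$ vanishes on $\{f_s=H\}$. Hence $E^Q[f_t-f_s]\leq(t-s)k_Q(s)$. Since $k_Q(U_0)=0$, we have $f_{U_0}=H$ under $Q$. Summing over finer and finer grids gives $E^Q[H-\widetilde f]\leq\int_x^{U_0}k_Q(s)\,ds$. Thus $\rho(\widetilde f-H)$ does not exceed (\ref{convex}).
\end{proof}

\section{Markets with the Exchange Property}\label{sec5}

\subsection{Nested Tests}

In a market, the exchange property follows from a weaker requirement than (\ref{layer}), namely that more capital need never reduce the cover in any scenario.

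\begin{theorem}\label{th:nested}
$\Ps$ has the exchange property if and only if, for every pair and all $0<s<t$, problem (\ref{primal}) has solutions $f_s\leq f_t$ at $s$ and $t$.
\end{theorem}

\begin{proof}
``Only if'' follows from Lemma~\ref{lem:layer}. Conversely, let $f\leq g$, $\pi(f)\leq a$ and $\pi(g)\leq a+b$ with $a,b>0$. Choose superhedges $V\in\V(a)$ and $W\in\V(a+b)$ with maximal terminal values. Then $V_T+W_T$ is maximal too. Indeed, if $N\in\V(2a+b)$ dominates it at time $T$, then $N\geq V$ by (F1) and (F3), so $N-V\in\V(a+b)$ and $N_T-V_T=W_T$. Hence $V$ and $W$ are martingales under a common $P_0\in\Ps$.

Put $H=V_T\vee W_T$ and
\[
 \Gamma=\{e\in[0,H]:\ \pi(e)\leq a+b,\ E^{P_0}[e]=a+b\}.
\]
This set is convex and compact, and contains $W_T$. Suppose that none of its elements dominates $V_T$, and take $z$ from Lemma~\ref{lem:sep}. Let $Q_\varepsilon$ have a density proportional to $Z_{P_0}+\varepsilon z$, and let $e_\varepsilon\leq e'_\varepsilon$ be optimal for $(H,Q_\varepsilon)$ at $a$ and $a+b$. Comparison with $V_T$ and $W_T$ gives
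\[
 E[ze'_\varepsilon]\geq E[ze_\varepsilon]\geq E[zV_T],\qquad E^{P_0}[e'_\varepsilon]\geq a+b-\varepsilon E[zH].
\]
A cluster point of $e'_\varepsilon$ as $\varepsilon\to0$ lies in $\Gamma$ and contradicts the choice of $z$.

So some $e\in\Gamma$ dominates $V_T$. Its superhedge $N\in\V(a+b)$ is a $P_0$-martingale with $N_T=e$. The $P_0$-martingale $D=N-V$ has $0\leq D_T\leq(W_T-V_T)^+$, and therefore $0\leq D\leq W$. Lemma~\ref{lem:stop} applies.
\end{proof}

\subsection{Markets with One Stock}

Let $d=1$ and let $S$ be locally bounded. Fix $P_0\in\Ps$, under which $S$ is a local martingale. We use the notation of \citet{JS} under $P_0$. Let $\mu$ be the jump measure of $S$ and $\nu$ its compensator, and write
\[
 d\langle S^c\rangle_t=c_t\,d\langle S\rangle_t,\qquad\nu(dt,dj)=F_t(dj)\,d\langle S\rangle_t .
\]
Null sets in $\Omega\times[0,T]$ refer to $P_0\otimes d\langle S\rangle$. Note that $c+\int j^2F(dj)=1$.

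\begin{theorem}\label{th:one}
A market with one locally bounded stock has the exchange property if and only if, at almost every $(\omega,t)$, one of the following holds:
\begin{itemize}
\item[(a)] $F=0$;
\item[(b)] $c=0$ and $F$ is carried by one point;
\item[(c)] $c=0$, $F$ is carried by two points, and $\int jF(dj)=0$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Sufficiency.} Let $j^-\leq0\leq j^+$ be the negative and the positive atom of $F$, with the value $0$ if there is none. These processes are predictable and $\Delta S\in\{j^-,0,j^+\}$. Let $V\in\V(a)$, $W\in\V(a+b)$ with $b>0$, and write $X=W-V=b+\vartheta\cdot S$. For $n>1/b$ put $\tau_n=\inf\{t:X_t\leq1/n\}$. On $\bigcup_n[0,\tau_n]$, let $q=\vartheta/X_-$, let $q'$ be the point nearest to $q$ that satisfies $1+q'j^\pm\geq0$, and put $D=b\,\mathcal E(q'\cdot S)\geq0$. On this set, $X=b\,\mathcal E(q\cdot S)$.

On $\Lambda=\{q>q'\}\cap[0,\tau_n]$, a negative jump of $S$ sends $D$ to zero and $X$ below zero. So there is at most one such jump, and $\int I_\Lambda I_{\{j<0\}}|j|\,d\nu$ is finite. By (b) and (c), $I_\Lambda\cdot S$ has finite variation. It is the sum of its jumps and of a drift with rate $-\int jF(dj)\geq0$. The set $\{q<q'\}$ is symmetric. Hence $(q-q')\cdot S$ is nondecreasing on $[0,\tau_n]$, except for a possible last jump at which $D$ becomes zero. The product formula for stochastic exponentials gives $D\leq X^+$ on $[0,\tau_n]$.

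Since $|D_-q'|\leq|\vartheta|$, the strategy $D_-q'$, extended by zero outside $\bigcup_n[0,\tau_n]$, is $S$-integrable. Outside this set its value is zero, because $D_{\tau_n}\leq1/n$. Thus $D\in\V(b)$ and $D\leq X^+\leq W$, which gives (\ref{SL}).

\emph{Necessity.} Assume the exchange property. We first note:
\begin{equation}\label{bdd}
 \text{if }X=1+\vartheta\cdot S\text{ is bounded, some bounded }D\in\V(1)\text{ has }D_T\leq X_T^+ .
\end{equation}
Indeed, let $|X|\leq n$ and $g=n+X_T$. Apply (\ref{E}) to $g\wedge n\leq g$ with $a=n$ and $b=1$. Then $h=g-f'\leq X_T^+$ satisfies $\pi(h)\leq1\leq E^{P_0}[h]$. Its superhedge $D\in\V(1)$ is a $P_0$-martingale with $D_T=h$.

Suppose that (a), (b) and (c) all fail on a non-null set. For all but countably many $l>0$, there is almost surely no jump of size $\pm l$. After replacing $S$ by $-S$ if necessary, we find such an $l$ and a non-null predictable set $\Lambda$ on which
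\[
 M:=\int_{\{j<-l\}}|j|\,F(dj)>0
\]
and one fixed case from the following list holds. In each case we define $\beta$, $\gamma$ and a set $J$.
\begin{itemize}
\item[1.] $c>0$. Put $\beta=-M/c$, $\gamma=0$ and $J=\emptyset$.
\item[2.] $F(J)>0$ for some fixed $J=[-l,-l']$, $0<l'<l$. Put $\beta=0$ and $\gamma=M/\int_J|j|\,F(dj)$.
\item[3.] $F$ consists of two atoms of opposite signs and $\int jF(dj)>0$. Put $\beta=0$, $J=(0,\infty)$ and $\gamma=-M/\int_JjF(dj)\in(-1,0)$.
\end{itemize}
Shrink $\Lambda$ so that $\beta$, $\gamma$ and $F(J)$ are bounded on it. The function $\psi(j)=\gamma I_J(j)-I_{\{j<-l\}}$ satisfies $\beta c+\int j\psi\,dF=0$. Let $\widehat\psi=\Delta\langle S\rangle\int\psi\,dF$. Where $\langle S\rangle$ jumps, we have $c=0$ and $\int jF(dj)=0$. So $\widehat\psi=0$ in cases 1 and 3. In case 2, $\widehat\psi\geq0$, because $\gamma F(J)\geq M/l\geq F((-\infty,-l))$. The local martingale
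\[
 L=(I_\Lambda\beta)\cdot S^c+\frac{I_\Lambda\psi}{1+\widehat\psi}*(\mu-\nu)
\]
has bounded jumps and satisfies $\langle L,S\rangle=0$. On $\Lambda$ we have $1+\Delta L=(1+\psi(\Delta S))/(1+\widehat\psi)$.

Put $Z=\mathcal E(L)$ and $X=\mathcal E(l^{-1}I_\Lambda\cdot S)$. By cutting off $\Lambda$ at a stopping time, we may assume that both are bounded. Let $\zeta$ be the first time in $\Lambda$ with $\Delta S<-l$. Then $P(\zeta\leq T)>0$. Before $\zeta$, both $Z$ and $X$ are positive. On $\{\zeta\leq T\}$ we have $Z_\zeta=0$ and $X_\zeta<0$.

Take $D$ from (\ref{bdd}). The bounded martingale $Z(X-D)$ starts at zero and has a nonnegative terminal value. So it vanishes, and $X-D=\vartheta'\cdot S$ is zero before $\zeta$. Compensating the quadratic variation that comes from $S^c$ and from the jumps $j\geq-l$, we obtain
\[
 (\vartheta')^2\Big(c+\int_{\{j\geq-l\}}j^2F(dj)\Big)=0\quad\text{a.e. on }\Lambda\cap[0,\zeta].
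\]
The bracket is positive in all three cases, so $\vartheta'=0$ there. Hence $D_\zeta=X_\zeta<0$ on $\{\zeta\leq T\}$, a contradiction.
\end{proof}

Thus the theory covers continuous, Poisson and binomial dynamics, with arbitrary non-traded information in the filtration. If a single locally bounded stock can diffuse and jump at the same time, there are pairs for which (\ref{formula}) fails and pairs for which optimal tests cannot be nested. The bounds of Lemma~\ref{lem:dual}(c) remain valid there.

\subsection{Hypotheses on a Finite Set}

On a finite set, the exchange property creates a filtration and a market by itself.

\begin{theorem}\label{th:finite}
Let $\Omega$ be finite, with all points measurable and of positive probability. A compound hypothesis has the exchange property if and only if $\Omega$ is the set of leaves of a binary tree on which $\pi$ is computed by backward induction, each node taking either the maximum of its two successors or their average with fixed positive weights.
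\end{theorem}

\begin{proof}
Given such a tree, let a stock stay constant at the maximum nodes and move by $1-p$ or $-p$ at a node with weights $p,1-p$. Its superhedging price is $\pi$, and Theorem~\ref{th:one} applies.

Conversely, assume the exchange property. Rescale the coordinates so that $E[fz]$ becomes the scalar product $\langle f,z\rangle$ and all unit vectors have $\pi=\pi^*=1$. For nonempty $B\subseteq\Omega$, let $\mathcal C_B$ and $\mathcal D_B$ be the sets of vectors in $\R^B_+$ with $\pi\leq1$ and $\pi^*\leq1$, respectively.

Let $e$ be maximal in $\mathcal C_B$ and $h\in\R^B_+$. Apply (\ref{E}) to $e\leq e+h$ with $a=1$ and $b=\pi(e+h)-1$. Necessarily $f'=e$, so $\pi(e+h)=1+\pi(h)$. A vector $z\in\mathcal D_B$ with $\langle e+h,z\rangle=\pi(e+h)$ therefore has $\langle e,z\rangle=1$ and $\langle h,z\rangle=\pi(h)$. By separation, every element of $\mathcal D_B$ is dominated by one with $\langle e,z\rangle=1$. Thus
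\begin{equation}\label{meet}
 \langle e,z\rangle=1\quad\text{for all maximal }e\in\mathcal C_B\text{ and all maximal }z\in\mathcal D_B .
\end{equation}
Let $e\neq0$ be an extreme point of $\mathcal C_\Omega$, with support $B$. If $e\leq e'\in\mathcal C_B$, then $e\pm\varepsilon(e'-e)\in\mathcal C_B$ for small $\varepsilon$, so $e'=e$. Hence $e$ is maximal in $\mathcal C_B$. By (\ref{meet}), the same perturbation stays in $\mathcal C_B$ for every maximal $e'$. So $e$ is the largest element of $\mathcal C_B$, that is, $e=I_B$. By symmetry, the extreme points of $\mathcal D_\Omega$ are indicators too.

Join two points by an edge if the indicator of the pair lies in $\mathcal D_\Omega$. By duality, $I_B\in\mathcal C_\Omega$ if and only if $B$ contains no edge, and hence $I_B\in\mathcal D_\Omega$ if and only if $B$ is a clique. So $\pi(f)$ is the largest sum of $f$ over a clique. Suppose that four points $B$ induce a path. The indicator of its end points is maximal in $\mathcal C_B$, and that of its inner points is maximal in $\mathcal D_B$. This contradicts (\ref{meet}). By \citet{Seinsche}, a graph with at least two vertices and no induced path on four vertices is disconnected or has a disconnected complement. So every $B$ with at least two points splits into nonempty sets $B_1,B_2$ such that $\pi(fI_B)$ is either the maximum of $\pi(fI_{B_1})$ and $\pi(fI_{B_2})$ for all $f$, or their sum for all $f$. Repeated splitting gives the tree.

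Return to the original coordinates. The constant $1$ is maximal in $\mathcal C_\Omega$, since $P_0\sim P$. Maximality of $I_B/\pi(I_B)$ in $\mathcal C_B$ passes from a node to its successors. At a maximum node it forces $\pi(I_{B_1})=\pi(I_{B_2})=\pi(I_B)$. The values $\pi(fI_B)/\pi(I_B)$ therefore obey the stated induction.
\end{proof}

We leave open an explicit description for several stocks with jumps on an infinite sample space.

\section{The Least Favourable Mixture}\label{sec6}

Remark~\ref{rem:dual} shows that a least favourable mixture of equivalent martingale measures need not exist. If $Q$ is itself a martingale measure, there is a substitute, obtained by conditioning $Q$ on the statistic $\eta$ from (\ref{xieta}). It does not depend on the capital.

\begin{theorem}\label{th:prior}
Let $S$ be continuous, let $H$ be a claim and $Q\in\Ps$. Put
\[
 p(y)=\min\{\pi(HI_A):\ \kappa_Q(A^c)\leq y\},\qquad0<y<1 .
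\]
Then $r_Q(x)=\int_0^1(p(y)-x)^+dy$ for all $x\geq0$. Moreover, $\eta$ can be chosen with the following properties under $\bar Q$.
\begin{itemize}
\item[(a)] $\eta$ is uniform on $(0,1)$, and $S$ remains a local martingale when $\eta$ is added to the filtration at time zero.
\item[(b)] In the enlarged filtration, $H=p(\eta)+\int_0^T\vartheta\,dS$, where the integral is a martingale.
\item[(c)] For every $y$, the $P$-density of the measure $\bar Q(\,\cdot\cap\{\eta\leq y\})$ on $\F$ solves (\ref{dual}).
\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:layer}(a) for $\pi^*$ gives $p=v'$. Since $\pi^*(G)=1$, the variable $G$ is optimal at $1$, and $v'=0$ on $[1,\infty)$. Now $r_Q(x)$ is the area of the part of $\Delta$ to the right of $x$, and (\ref{Delta}) gives the formula.

Choose the dual family with $z_1=G$. Then (c) holds by construction, and $0<\eta\leq1$. For $0\leq y<y'\leq1$ and $z=z_{y'}-z_y$ we have
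\[
 \bar Q(y<\eta\leq y')=E[z]\leq\pi^*(z)\leq y'-y .
\]
So $\eta$ is uniform and equality holds. If $X=\vartheta\cdot S$ is bounded by $n$, then $E[z(n\pm X_T)]\leq n\pi^*(z)=nE[z]$, so $E[zX_T]=0$. Apply this to $X_T=I_B(S^i_{t\wedge\tau}-S^i_{s\wedge\tau})$, where $s<t$, $B\in\F_s$ and $S^\tau$ is bounded. A monotone class argument gives (a).

Let $x>0$, $y=u'(x)$, and let $V^x\in\V(x)$ superhedge $f_x$. By (\ref{Delta}), the event $B_x=\{p(\eta)>x\}$ equals $\{\eta<y\}$. By (\ref{slack}),
\[
 E^{\bar Q}[f_xI_{B_x}]=E[f_xz_y]=xy=x\bar Q(B_x).
\]
In the enlarged filtration, $V^xI_{B_x}$ is a nonnegative local martingale. It is therefore a martingale with terminal value $f_xI_{B_x}$. Let $x_n$ be the largest multiple of $2^{-n}$ strictly below $p(\eta)$, and $x_n=0$ if $p(\eta)=0$. Pasting over the values of $x_n$, we obtain a martingale $x_n+\vartheta^n\cdot S$ with terminal value $f_{x_n}\leq H$. Its mean tends to $\int_0^1p(y)\,dy=E^Q[H]$, so $f_{x_n}\to H$ in $L^1(\bar Q)$. By Doob's inequality, these martingales converge uniformly in probability to the martingale closed by $H$. Stochastic integrals of a continuous local martingale are closed under this convergence, which proves (b).
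\end{proof}

Thus a seller who is told $\eta$ can replicate $H$ at the price $p(\eta)$. Yet the information is worthless at every capital: by (a) and (b), the expected shortfall of the informed seller is at least $E^{\bar Q}[(p(\eta)-x)^+]=r_Q(x)$.

In the following examples, $Q=P$ and $dS=S\sigma\,dB$, where $B$ is a Brownian motion. The filtration is generated by $B$ and an independent process $Y$. Conditioning on an event determined by $Y$ keeps $B$ a Brownian motion. So for such an event $A$ and all $V\in\V(x)$,
\begin{equation}\label{verify}
 E[(H-V_T)^+]\geq E[(H-V_T)I_{A^c}]\geq E[(H-x)I_{A^c}].
\end{equation}

\begin{example}[basis risk]\label{ex:basis}
Let $\sigma>0$ be constant and let $Y$ be a Brownian motion. Let $H=h(B_T,Y_T)$, where $h$ is positive, bounded, continuous and strictly increasing in its second argument. Let $x=E[h(B_T,a)]$ and $A=\{Y_T\leq a\}$ for some $a\in\R$. The portfolio that replicates $h(B_T,a)$ superhedges $HI_A$ and gives equality in (\ref{verify}). So it is optimal.

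It is the only optimal portfolio. Equality in (\ref{verify}) requires $V_T\geq H$ on $A$. Conditioning on $\{a-\varepsilon<Y_T\leq a\}$ preserves the null sets of $\F_t$ for $t<T$. This gives $V_t\geq E[h(B_T,a-\varepsilon)\,|\,\F_t]$ for every $\varepsilon>0$, and then $V_T=h(B_T,a)$ by the budget constraint. The optimal test therefore lies strictly between $0$ and $1$ on all of $A^c$. The optimal hedge superhedges a knock-out option, although the optimal modified claim is not one.
\end{example}

\begin{example}[stochastic volatility]
Let $\sigma$ be predictable for the filtration of $Y$, with $\Sigma_t=\int_0^t\sigma_s^2ds<\infty$, and let $H=(S_T-K)^+$. Write $C(s,K,b)$ for the Black-Scholes price with total variance $b$. For $(S_0-K)^+<x<S_0$, choose $b$ with $C(S_0,K,b)=x$.

Follow the hedge $V_t=C(S_t,K,b-\Sigma_t)$ of \citet{Myk00} until $\Sigma$ reaches $b$. If then $S>K$, hold one share until $S$ falls to $K$; otherwise the wealth is zero. We have $V_T\geq H$ on $A=\{\Sigma_T\leq b\}$ and $V_T\leq H$ on $A^c$. Since $0\leq V\leq S$, the process $V$ is a martingale given $Y$. So equality holds in (\ref{verify}), the hedge is optimal, and
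\[
 r_P(x)=E\big[(C(S_0,K,\Sigma_T)-x)^+\big].
\]
The Average Value at Risk at level $\gamma\in(0,1)$ of a loss $L\geq0$ is $\min_{l\geq0}\{l+\gamma^{-1}E[(L-l)^+]\}$ \citep{RU}. For $L=(H-V_T)^+$, the variable $(L-l)^+$ is the shortfall on the call with strike $K+l$. Hence the value of (\ref{dyn}) for this risk measure is
\[
 \min_{l\geq0}\Big\{l+\frac1\gamma E\big[(C(S_0,K+l,\Sigma_T)-x)^+\big]\Big\}.
\]
It is attained by the above hedge for the minimizing strike.
\end{example}

\begin{thebibliography}{99}

\bibitem[Bartl et~al.(2020)]{BKN} Bartl, D., Kupper, M. and Neufeld, A. (2020). Pathwise superhedging on prediction sets. \emph{Finance Stoch.} 24, 215--248.

\bibitem[Bein et~al.(1985)]{BBT} Bein, W.~W., Brucker, P. and Tamir, A. (1985). Minimum cost flow algorithms for series-parallel networks. \emph{Discrete Appl. Math.} 10, 117--124.

\bibitem[Carlier et~al.(2016)]{CCG} Carlier, G., Chernozhukov, V. and Galichon, A. (2016). Vector quantile regression beyond correct specification. arXiv:1610.06833.

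\bibitem[Cartwright(1975)]{Cartwright} Cartwright, D.~I. (1975). Extensions of positive operators between Banach lattices. \emph{Mem. Amer. Math. Soc.} 164.

\bibitem[Cvitani\'c(2000)]{Cvitanic} Cvitani\'c, J. (2000). Minimizing expected loss of hedging in incomplete and constrained markets. \emph{SIAM J. Control Optim.} 38, 1050--1066.

\bibitem[Cvitani\'c and Karatzas(2001)]{CK} Cvitani\'c, J. and Karatzas, I. (2001). Generalized Neyman-Pearson lemma via convex duality. \emph{Bernoulli} 7, 79--97.

\bibitem[Delbaen and Schachermayer(2006)]{DS} Delbaen, F. and Schachermayer, W. (2006). \emph{The Mathematics of Arbitrage}. Springer.

\bibitem[Fan(1953)]{Fan} Fan, K. (1953). Minimax theorems. \emph{Proc. Nat. Acad. Sci. USA} 39, 42--47.

\bibitem[F\"ollmer and Leukert(1999)]{FL99} F\"ollmer, H. and Leukert, P. (1999). Quantile hedging. \emph{Finance Stoch.} 3, 251--273.

\bibitem[F\"ollmer and Leukert(2000)]{FL00} F\"ollmer, H. and Leukert, P. (2000). Efficient hedging: cost versus shortfall risk. \emph{Finance Stoch.} 4, 117--146.

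\bibitem[Greene(1976)]{Greene} Greene, C. (1976). Some partitions associated with a partially ordered set. \emph{J. Combin. Theory Ser. A} 20, 69--79.

\bibitem[Gurvich(1977)]{Gurvich} Gurvich, V. (1977). On repetition-free Boolean functions. \emph{Uspekhi Mat. Nauk} 32, 183--184.

\bibitem[Hansen and Lima(1981)]{HL} Hansen, A.~B. and Lima, \AA. (1981). The structure of finite dimensional Banach spaces with the 3.2. intersection property. \emph{Acta Math.} 146, 1--23.

\bibitem[Huber and Strassen(1973)]{HS} Huber, P.~J. and Strassen, V. (1973). Minimax tests and the Neyman-Pearson lemma for capacities. \emph{Ann. Statist.} 1, 251--263.

\bibitem[Jacod and Shiryaev(2003)]{JS} Jacod, J. and Shiryaev, A.~N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

\bibitem[Leung et~al.(2013)]{LSY} Leung, T., Song, Q. and Yang, J. (2013). Outperformance portfolio optimization via the equivalence of pure and randomized hypothesis testing. \emph{Finance Stoch.} 17, 839--870.

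\bibitem[Mania and Tevzadze(2016)]{MT} Mania, M. and Tevzadze, R. (2016). On regularity of primal and dual dynamic value functions related to investment problem. arXiv:1604.00525.

\bibitem[Mykland(2000)]{Myk00} Mykland, P.~A. (2000). Conservative delta hedging. \emph{Ann. Appl. Probab.} 10, 664--683.

\bibitem[Mykland(2003)]{Myk03} Mykland, P.~A. (2003). Financial options and statistical prediction intervals. \emph{Ann. Statist.} 31, 1413--1438.

\bibitem[Nakano(2004)]{Nakano} Nakano, Y. (2004). Efficient hedging with coherent risk measure. \emph{J. Math. Anal. Appl.} 293, 345--354.

\bibitem[Rockafellar and Uryasev(2002)]{RU} Rockafellar, R.~T. and Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. \emph{J. Banking Finance} 26, 1443--1471.

\bibitem[Rudloff(2007)]{Rudloff} Rudloff, B. (2007). Convex hedging in incomplete markets. \emph{Appl. Math. Finance} 14, 437--452. Theorem numbers refer to arXiv:1604.08070.

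\bibitem[Rudloff and Karatzas(2010)]{RK} Rudloff, B. and Karatzas, I. (2010). Testing composite hypotheses via convex duality. \emph{Bernoulli} 16, 1224--1239.

\bibitem[Seinsche(1974)]{Seinsche} Seinsche, D. (1974). On a property of the class of $n$-colorable graphs. \emph{J. Combin. Theory Ser. B} 16, 191--193.

\end{thebibliography}

\end{document}
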